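\documentclass[number,preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{A Spectral Criterion for Instability of High Dimensional Nearest Neighbor Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let a query and $n$ dataset points be drawn independently from an arbitrary log-concave p.d.f.\ on $\R^d$, and measure distance in $\ell_p$ for any fixed $0<p<\infty$. Let $\rho$ be the share of the variance carried by the top $\log_2 n$ principal components, after a rescaling of the attributes which is trivial if $p=2$ or if their variances are equal. We prove that, as $d\to\infty$: (i) if $\rho\to0$, then for every $\epsilon>0$ all but a vanishing fraction of the dataset lies within $1+\epsilon$ times the nearest neighbor distance; (ii) if $\rho\not\to0$, then this fails. In particular, for standardized attributes the threshold is the same for all $p$, fractional values included. Moreover, for $p=2$ we determine the contrast between the nearest and a typical point, up to universal constants, for every $n$, $d$ and covariance. The main tool is a new concentration inequality: every even convex function of a symmetric log-concave vector has a Gaussian lower tail.
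\end{abstract}

\end{frontmatter}

\section{Introduction}

Beyer {\em et al.} \cite{BGRS} called a nearest neighbor query {\em unstable} if most of the dataset is almost as close to the query point as the nearest neighbor is. The answer to such a query carries little information, so one would like to know which data distributions and dataset sizes produce instability. For densities on the cube with a sub-exponential upper bound, Giannella \cite{G} located the transition between sub-exponential and exponential dataset sizes. He also gave a preliminary sufficient condition for Gaussian data, in terms of the eigenvalues of the covariance. He left open how to treat larger datasets, and singled out as difficult the extensions to $p\neq2$ and to non-Gaussian data.

We show that, for all log-concave distributions and all $p$, a single eigenvalue condition is both necessary and sufficient: {\em the nearest neighbor among $n$ points is meaningful exactly when the top $\log n$ principal components explain a non-vanishing share of the variance.} Sub-section \ref{sec:contributions} states the results and sub-section \ref{sec:related} compares them with earlier work.

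\subsection{Notations and Definitions}

The dataset $Y_1,\ldots,Y_n$, $n\ge2$, and the query $Q$ are i.i.d.\ with a log-concave p.d.f.\ $f_d$ on $\R^d$. This class contains all non-degenerate Gaussians and the uniform distributions on all convex bodies. Fix $0<p<\infty$, and put $D_i=\|Y_i-Q\|_p$ and $D_{min}=\min_iD_i$. We say that $\{f_d\}$ and $n(\cdot)$ {\em admit instability} if, for every $\epsilon>0$, the fraction of indices $i$ with $D_i\le(1+\epsilon)D_{min}$ tends to one in probability as $d\to\infty$.\footnote{This is the ``most points'' notion of \cite{BGRS}. The notion in \cite{G} asks for all points, and no covariance criterion for it can exist. With $p=2$ and $\log n=d^{2/3}$, the ratio $\max_iD_i/D_{min}$ tends to one for the cube. For i.i.d.\ two-sided exponential attributes it tends to infinity, because some point has a coordinate of order $d^{2/3}$.} The {\em contrast} is
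\[
\Delta_p=1-\E[D_{min}^p]\big/\E[D_1^p].
\]

Let $\Sigma$ be the covariance matrix of $f_d$, $\sigma_j^2=\Sigma_{jj}$, and $R$ the correlation matrix. Define
\[
w_j=\frac{\sigma_j^p}{\sum_l\sigma_l^p},\qquad A_{jl}=\sqrt{w_jw_l}\,R_{jl}.
\]
Thus $A=\Sigma/\tr\Sigma$ if $p=2$, and $A=R/d$ for every $p$ if the variances are equal. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A$, with $\lambda_i=0$ for $i>d$. They sum to one. Put
\[
k=\lfloor\log_2n\rfloor,\qquad \rho_m=\sum_{i\le m}\lambda_i,\qquad \tau_m=\rho_m+\Big(m\sum_{i>m}\lambda_i^2\Big)^{1/2}.
\]

A random vector is {\em isotropic} if it has mean zero and covariance $I$. Symmetric sets and distributions are symmetric about the origin. We write $|x|$ for the Euclidean norm and $q_B(x)=\ip{Bx}{x}$. The letters $c,C$ denote positive universal constants, and $c_p,C_p$ positive constants depending only on $p$. Their values may change from line to line.

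\subsection{Our Contributions}
\label{sec:contributions}

\begin{theorem}\label{thm:main}
For every $0<p<\infty$, every log-concave $f_d$ and every $n\ge2$,
\[
c_p\,\rho_k^{\alpha}\le\Delta_p\le C_p\,\rho_k^{\beta},
\]
where $\alpha=\max\{1,(6-p)/4\}$, $\beta=1/2$ for $p\ge1$, and $\beta=p/(9p+6)$ for $p<1$. Consequently, $\{f_d\}$ and $n(\cdot)$ admit instability if and only if $\rho_k\to0$.
\end{theorem}

So the onset of instability depends on $f_d$ only through its covariance. For standardized attributes it does not depend on $p$ either. For uncorrelated attributes with unequal variances, $\rho_k$ is non-decreasing in $p$, so lowering $p$ can only bring instability on. In the Euclidean case we obtain the exact order of the contrast.

\begin{theorem}\label{thm:euclid}
For every log-concave $f_d$ and every $n\ge2$, we have $c\,\tau_k\le\Delta_2\le C\,\tau_k$.
\end{theorem}

For example, let $\lambda_i\propto i^{-a}$. For $0\le a<1$, instability is admitted exactly when $\log n=o(d)$. For $a=1$ it is admitted exactly when $\log(k+1)=o(\log d)$, and for $a>1$ never. If $p=2$ and $k\le d/2$, the contrast has order $\sqrt{k/d}$ for $a<1/2$ and order $(k/d)^{1-a}$ for $1/2<a<1$. Hence both exponents in Theorem \ref{thm:main} are optimal at $p=2$. We do not claim that they are optimal for other $p$.

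The upper bounds come from a general concentration inequality.

\begin{theorem}\label{thm:tail}
Let $Z$ be a symmetric, isotropic, log-concave vector in $\R^d$. Let $H:\R^d\to\R$ be even and convex, with $0<\E|\nabla H(Z)|^2<\infty$. Then, for all $t\ge0$,
\[
\Pr\Big[H(Z)\le\E H(Z)-t\big(\E|\nabla H(Z)|^2\big)^{1/2}\Big]\le3e^{-ct^2}.
\]
\end{theorem}

Already for a two-sided exponential variable, this fails for the upper tail and it fails for linear $H$. It applies to nearest neighbors because $Y_i-Q$ is symmetric even when $f_d$ is not. A union bound gives, for {\em every} norm and every log-concave $f_d$,
\[
\E\|Y_1-Q\|-\E\min_i\|Y_i-Q\|\le C\sqrt{\log n}\,\max_{|\theta|=1}\|\Sigma^{1/2}\theta\|.
\]

Some hypothesis like log-concavity is needed. If each point is a standard Gaussian vector multiplied by $1$ or $2$ with equal probability, then $\rho_k=k/d$. Yet about half of a large dataset is farther than the nearest neighbor by a constant factor.

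\subsection{Related Work}
\label{sec:related}

For constant $n$, Beyer {\em et al.} \cite{BGRS} proved that vanishing relative variance of the distance implies instability. Durrant and Kab\'an \cite{DK} and Hsu and Chen \cite{HC} proved converses. For growing $n$, Pestov \cite{P} derived instability from concentration of measure, and Giannella \cite{G} obtained the results described above. He {\em et al.} \cite{HKC} gave an approximate formula for a closely related contrast. None of these works gives a necessary and sufficient condition when $n$ grows.

Aggarwal {\em et al.} \cite{AHK} recommended small, even fractional, values of $p$. This advice has been examined for i.i.d.\ attributes \cite{FWV,BM}, by experiment \cite{MAG}, and through concentration bounds for fractional distances \cite{TGMG}. Theorem \ref{thm:main} shows that, for standardized log-concave data with any dependence between the attributes, no fixed $p$ moves the threshold.

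Our proofs use two recent theorems of convex geometry: the slicing theorem of Klartag and Lehec \cite{KL}, and the Kannan--Lov\'asz--Simonovits (KLS) inequality, due to Bizeul, Klartag and Lehec and to Song and Zhang (see \cite{BKL}). The KLS inequality by itself gives exponential tails $e^{-ct}$ for Lipschitz functions. For isotropic data and $1\le p\le2$, that proves instability only when $\log n=o(\sqrt d)$, whereas the true threshold is $\log n=o(d)$. For Gaussian $Z$, Theorem \ref{thm:tail} follows from Talagrand's transportation inequality \cite{T}, and Paouris and Valettas \cite{PV} proved a stronger form.

The closest earlier result is due to Brazitikos and Milman \cite{BrM}. They proved a Gaussian lower tail for the Euclidean norm of a log-concave vector:
\[
\Pr\big[|Y-\E Y|^2\le(1-\delta)\tr\Sigma\big]\le\exp\big(-c\delta^2(\tr\Sigma)^2/\tr(\Sigma^2)\big).
\]
Applied after discarding the top $k$ components, this already yields the upper bound in Theorem \ref{thm:euclid}. Their proof, like that of Brazitikos \cite{Br}, follows the covariance along a family of quadratic tilts of the measure, and it is specific to quadratic forms. We also use tilts, but we hold the covariance down with a Lagrange multiplier, which lets us tilt by any even convex function. To our knowledge, Theorem \ref{thm:tail}, the upper bounds for $p\ne2$, and the lower bounds at this level of generality are new.

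\section{Instability Results}
\label{sec:upper}

We begin with a normalization. Put $X_i=\Sigma^{-1/2}(Y_i-\E Y_1)$, $X_0=\Sigma^{-1/2}(Q-\E Y_1)$ and $u_j=\Sigma^{1/2}e_j/\sigma_j$. The $X_i$ are i.i.d.\ with an isotropic log-concave law $\mu$, and the $u_j$ are unit vectors with $\ip{u_j}{u_l}=R_{jl}$. Up to a common factor, $D_i^p$ equals $F(X_i-X_0)$, where
\[
F(x)=\sum_jw_j|\ip{u_j}{x}|^p .
\]
The matrix $M=\sum_jw_ju_ju_j^T$ has the same eigenvalues as $A$. After a rotation, $M=\operatorname{diag}(\lambda_1,\ldots,\lambda_d)$. Each $Z_i=(X_i-X_0)/\sqrt2$ is symmetric, isotropic and log-concave. We write $Z$ for a vector with this law.

We use the following known facts.
\begin{itemize}
\item[(K)] {\em KLS} \cite{BKL}. If $\nu$ is log-concave with covariance at most $LI$, then $\Var_\nu G\le C_0L\int|\nabla G|^2d\nu$ for locally Lipschitz $G$. Here $C_0$ is universal.
\item[(S)] {\em Slicing} \cite{KL}, in its equivalent form for densities \cite{BGVV}. A log-concave density on $\R^m$ with covariance $\Gamma$ is bounded by $C_1^m(\det\Gamma)^{-1/2}$. Here $C_1$ is universal.
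\item[(B)] {\em Basic facts} \cite{BGVV,LV}. Marginals of log-concave functions are log-concave. An even log-concave function is largest at the origin. An isotropic log-concave variable on $\R$ has density at most one, and each of its absolute moments is bounded by a constant depending only on the order.
\end{itemize}

Let $W_i=F(X_i-X_0)$, $W_{min}=\min_iW_i$ and $\gap=\E W_1-\E W_{min}$. By (B), $c_p\le\E W_1\le C_p$ and $\E W_1^2\le C_p$. So it suffices to bound $\gap$ in place of $\Delta_p$.

Next, instability is admitted if and only if $\gap\to0$. Indeed, by symmetry in $i$, instability means that $W_{min}/W_1\to1$ in probability. If this holds, then $\gap=\E[W_1(1-W_{min}/W_1)]\to0$ by Cauchy--Schwarz. Conversely, if $W_1\le\delta$, then the indices $j$ with $|\ip{u_j}{X_1-X_0}|^p\le2\delta$ have total weight at least $1/2$. By Markov's inequality and (B), $\Pr[W_1\le\delta]\le4(2\delta)^{1/p}$. Hence $\gap\to0$ forces $W_{min}/W_1\to1$ in probability. This reduces the last assertion of Theorem \ref{thm:main} to its two inequalities.

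The upper bounds rest on the following statement, proved in the Appendix. It holds for any symmetric, isotropic, log-concave $Z$.

\begin{proposition}\label{prop:key}
Let $m\ge1$, and let $K$ be a closed, symmetric, convex set with $\Pr[Z\in K]\ge e^{-m}$. For every matrix $B\succeq0$ there is a continuous map $\pi:\R^d\to K$ such that $\Xi=Z-\pi(Z)$ satisfies
\[
\E|\Xi|^2\le Cm\qquad\mbox{and}\qquad\E\,q_B(\Xi)\le C\tr B .
\]
\end{proposition}

Let $H$ be even and convex, and suppose that $\Pr[H(Z)\le a]\ge e^{-m}$. Take $K=\{H\le a\}$. Since $H(\pi(Z))\le a$, convexity gives
\begin{equation}\label{eq:convex}
\E H(Z)-a\le\E\ip{\nabla H(Z)}{\Xi}.
\end{equation}
The right side is at most $(Cm\,\E|\nabla H(Z)|^2)^{1/2}$. This proves Theorem \ref{thm:tail} for $t$ larger than a constant, and for smaller $t$ the theorem is trivial once $c$ is small.

Now let $m$ be an integer, and let $B$ be $M$ with all but its first $m$ diagonal entries set to zero. Since $m\lambda_{m+1}\le\rho_m$,
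\[
\E\,q_M(\Xi)\le\E\,q_B(\Xi)+\lambda_{m+1}\E|\Xi|^2\le C\rho_m .
\]
Suppose that $H(x)=\sum_jw_j\varphi(\ip{u_j}{x})$, where $\varphi$ is even and convex and $\E\varphi'(\ip{u_j}{Z})^2\le\ell^2$ for all $j$, with $\ell>0$. By Cauchy--Schwarz, the right side of (\ref{eq:convex}) is
\[
\sum_jw_j\E\big[\varphi'(\ip{u_j}{Z})\ip{u_j}{\Xi}\big]\le\ell\,\big(\E\,q_M(\Xi)\big)^{1/2}.
\]
Therefore
\begin{equation}\label{eq:tail}
\Pr\big[H(Z)\le\E H(Z)-C\ell\sqrt{\rho_m}\big]\le e^{-m}.
\end{equation}

For $p\ge1$ we may take $H=F$ and $\ell=C_p$. We have $n\le e^{2k}$ and $\rho_{jk}\le j\rho_k$. So a union bound with $m=jk$ gives, for integers $j\ge2$,
\begin{equation}\label{eq:union}
\Pr\big[\E F(Z)-\min_iF(Z_i)\ge C_p\sqrt{j\rho_k}\big]\le e^{2-j}.
\end{equation}
Summing over $j$ yields $\gap\le C_p\sqrt{\rho_k}$, as required.

For $p<1$ the function $F$ is not convex. In the Appendix we write $e^{-tF}$, after a truncation, as a mixture of Gaussian factors, and prove that
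\begin{equation}\label{eq:fractional}
\gap\le C_p\,\rho_k^{p/(9p+6)}.
\end{equation}

\section{Necessity of the Spectral Assumption}
\label{sec:lower}

Now we prove the lower bound in Theorem \ref{thm:main}. Let $X\sim\mu$, with coordinates $X(1),\ldots,X(d)$. We split space at medians along the principal directions, as in a $k$-d tree. Given the signs $b_1(x),\ldots,b_{l-1}(x)$, let $m_l(x)$ be a median of $X(l)$ conditioned on $X$ having the same $l-1$ signs as $x$. Put $b_l(x)=1$ if $x(l)>m_l(x)$, and $b_l(x)=-1$ otherwise. Since $\mu$ has a density, $b_1(X),\ldots,b_d(X)$ are independent uniform signs. Hence
\[
\gamma_l:=\E[X(l)b_l(X)]=\E|X(l)-m_l(X)| .
\]

We claim that, for every non-increasing sequence $a_l\ge0$,
\begin{equation}\label{eq:bits}
\sum_{l\le d}a_l\gamma_l^2\ge c\sum_{l\le d}a_l .
\end{equation}
Fix $r\le d$. The function $m_l(x)$ depends only on $x(1),\ldots,x(l-1)$. So the map $(x(l))_{l\le r}\mapsto(x(l)-m_l(x))_{l\le r}$ preserves volume. By (S), the vector $(X(l)-m_l(X))_{l\le r}$ has density at most $C_1^r$. By Markov's inequality, it lies with probability at least $1/2$ in the set $\{y:\sum_l|y(l)|/\gamma_l\le2r\}$. This set has volume at most $(4e)^r\prod_{l\le r}\gamma_l$. Hence $\prod_{l\le r}\gamma_l\ge c^r$, and the arithmetic--geometric mean inequality gives $\sum_{l\le r}\gamma_l^2\ge c^2r$. Summation by parts proves (\ref{eq:bits}).

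Let $b=(b_l(X))_{l\le\min(k,d)}$. Its values cut $\R^d$ into at most $n$ {\em cells} of equal probability. Put $\xi_j=\ip{u_j}{X}$ and $v_j=(\E[\E[\xi_j|b]^2])^{1/2}$. By (\ref{eq:bits}),
\begin{equation}\label{eq:explained}
\sum_jw_jv_j^2=\E\,q_M(\E[X|b])\ge\sum_{l\le\min(k,d)}\lambda_l\gamma_l^2\ge c\rho_k .
\end{equation}

Suppose that to each query value $x_0$ we attach a probability measure $\nu_{x_0}\le n\mu$. For $i<n$, accept $X_i$ with probability $n^{-1}(d\nu_{x_0}/d\mu)(X_i)$. Select the first accepted point, or $X_n$ if there is none. The selected point has law $\theta\nu_{x_0}+(1-\theta)\mu$, where $\theta=1-(1-1/n)^{n-1}\ge1/2$. The nearest neighbor is at least as close as the selected point, so
\begin{equation}\label{eq:select}
\gap\ge\theta\,\E\int F(x-X_0)\,d(\mu-\nu_{X_0})(x).
\end{equation}

{\em The case $p<2$.} Let $\nu_{x_0}$ be $\mu$ conditioned on the cell of $x_0$. We use the identity behind energy distances \cite{SR}: $|y|^p$ is a positive multiple of $\int_0^\infty(1-\cos ry)r^{-1-p}dr$. It shows that the expectation in (\ref{eq:select}) equals
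\[
c_p\sum_jw_j\int_0^\infty\E\big|\E[e^{ir\xi_j}|b]-\E e^{ir\xi_j}\big|^2\,r^{-1-p}\,dr .
\]
Take imaginary parts, and use $|\sin y-y|\le|y|^3/6$ and (B). The $L^2$ norm of $\E[\sin r\xi_j|b]-\E\sin r\xi_j$ is at least $rv_j-Cr^3$. This is at least $rv_j/2$ for $r\le c\sqrt{v_j}$. So the $j$th integral is at least $c_pv_j^{3-p/2}$. Jensen's inequality and (\ref{eq:explained}) give $\gap\ge c_p\rho_k^{(6-p)/4}$.

{\em The case $p\ge2$.} Choose two cells independently and uniformly, and let $g,g'$ be the densities of $\mu$ conditioned on them. If $f$ is the density of $\mu$, then $g,g'\le nf$. Let $T$ be the Brenier map from $g$ to $g'$. Given the cells, let $U$ have density $g$, and put $U'=T(U)$. Unconditionally, $U$ and $U'$ both have law $\mu$. Let $\nu$ be the law of $(U+U')/2$.

McCann's displacement argument shows that $\nu\le n\mu$. Indeed, by \cite{Mc}, the derivative $DT$ is positive semi-definite, the midpoint has a density, and the change of variables formula holds almost everywhere for $T$ and for $(\mathrm{id}+T)/2$. So, given the cells, the density of the midpoint at $z=(x+Tx)/2$ is
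\[
\frac{g(x)}{\det((I+DT)/2)}\le\frac{g(x)}{\sqrt{\det DT}}=\sqrt{g(x)g'(Tx)}\le n\sqrt{f(x)f(Tx)}\le nf(z).
\]

Take $\nu_{x_0}=\nu$ for all $x_0$, and put $\bar F(x)=\E F(x-X_0)$. The function $y\mapsto\E|y-\xi_j|^p$ has second derivative $p(p-1)\E|y-\xi_j|^{p-2}$. This is at least $c_p$, since $\xi_j$ has density at most one. Hence
\[
\bar F\Big(\frac{U+U'}2\Big)\le\frac{\bar F(U)+\bar F(U')}2-c_p\,q_M(U-U').
\]
By Jensen's inequality given the cells, $\E\,q_M(U-U')\ge2\,\E\,q_M(\E[X|b])$. Now (\ref{eq:explained}) and (\ref{eq:select}) give $\gap\ge c_p\rho_k$. This completes the proof of Theorem \ref{thm:main}.

\section{Euclidean Distance -- Sharp Results}

We prove Theorem \ref{thm:euclid}. Here $F=q_M$.

For the upper bound, use (\ref{eq:convex}) with $H=q_M$ and the same truncation $B$ of $M$ as before. We get
\[
\E\ip{MZ}{\Xi}\le\big(\E q_B(Z)\,\E q_B(\Xi)\big)^{1/2}+\big(\E|(M-B)Z|^2\,\E|\Xi|^2\big)^{1/2}\le C\tau_m .
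\]
By Cauchy--Schwarz, $\tau_{jk}\le2\sqrt j\,\tau_k$. The union bound used in (\ref{eq:union}) then gives $\gap\le C\tau_k$.

For the lower bound, put $\Theta=(\sum_{i>k}\lambda_i^2)^{1/2}$. Section \ref{sec:lower} gives $\gap\ge c\rho_k$, so we may assume that $\sqrt k\,\Theta>\rho_k$. Let $t_l=1$ for $l\le k$, and $t_l=\sqrt k\,\lambda_l/\Theta$ for $l>k$. Since $\lambda_{k+1}\le\rho_k/k$, this sequence is non-increasing and lies in $[0,1]$. Also $\sum t_l^2=2k$ and $\sum t_l\lambda_l=\tau_k$.

We correlate the $l$th sign of a data point with that of the query, with strength $t_l$:
\[
\frac{d\nu_{x_0}}{d\mu}(x)=\prod_{l\le d}\big(1+t_lb_l(x)b_l(x_0)\big).
\]
The signs are independent and uniform. So $\nu_{x_0}$ is a probability measure, its average over $x_0\sim\mu$ is exactly $\mu$, and
\begin{equation}\label{eq:chi}
\int(d\nu_{x_0}/d\mu)^2d\mu=\prod_l(1+t_l^2)\le e^{2k}.
\end{equation}
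Expand the product over subsets $J\subseteq\{1,\ldots,d\}$. All terms are non-negative, and we keep only the singletons. By (\ref{eq:bits}),
\begin{equation}\label{eq:gain}
\begin{aligned}
\E\int q_M(x-X_0)\,d(\mu-\nu_{X_0})(x)&=2\sum_J\Big(\prod_{l\in J}t_l\Big)\,q_M\Big(\E\Big[X\prod_{l\in J}b_l(X)\Big]\Big)\\
&\ge2\sum_lt_l\lambda_l\gamma_l^2\ \ge\ c\tau_k .
\end{aligned}
\end{equation}

The densities $d\nu_{x_0}/d\mu$ need not be bounded by $n$, so we need a substitute for (\ref{eq:select}). Fix $x_0$, and let $W=q_M(X-x_0)$ with $X\sim\mu$. The distribution function $\Lambda$ of $W$ is continuous, and it is log-concave by (B). Hence $\mathcal E=-\log\Lambda(W)$ is a standard exponential variable, and $\E W-W=\zeta(\mathcal E)$ for an increasing concave function $\zeta$. Since $\E\zeta(\mathcal E)=0$, Jensen's inequality gives $\zeta(1)\ge0$.

By (\ref{eq:chi}) and Cauchy--Schwarz, $\int e^{\mathcal E/4}d\nu_{x_0}\le\sqrt2\,e^k$, so $\int\mathcal E\,d\nu_{x_0}\le6k$. Using concavity twice,
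\[
\int(\E W-W)\,d\nu_{x_0}\le\zeta(6k)\le12\,\zeta(1+k/2).
\]
On the other hand, let $\mathcal E_i$ be the value of $\mathcal E$ at $X_i$. Each $\mathcal E_i$ exceeds $1+k/2$ with probability at least $1/(en)$. Jensen's inequality in the last variable gives
\[
\E\max_{i\le n}\zeta(\mathcal E_i)\ge\E\max\Big\{0,\max_{i<n}\zeta(\mathcal E_i)\Big\}\ge c\,\zeta(1+k/2).
\]
The average of the left side over $x_0\sim\mu$ is $\gap$. Combining the last two displays with (\ref{eq:gain}) yields $\gap\ge c\tau_k$, which proves Theorem \ref{thm:euclid}.

We do not know whether $\Delta_p$ has order $\tau_k$ for every $p$. The constants in Theorem \ref{thm:main} depend on $p$, and the case $p=\infty$ is not covered.

\appendix

\section{Some Proofs}

Throughout, $Z$ is symmetric, isotropic and log-concave, with law $\omega$. For measurable $H:\R^d\to[0,\infty]$ put
\[
h(H)=-\log\E e^{-H(Z)}\ge0 .
\]
When $h(H)<\infty$, put $d\omega_H=e^{h(H)-H}d\omega$. If $H$ is even and convex, then $\omega_H$ is symmetric and log-concave. Its covariance may be large, so (K) cannot be applied to it with a uniform constant. We first show that a quadratic penalty can repair this at little cost.

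\subsection*{The cost of a quadratic penalty}

\begin{lemma}\label{lem:cov}
Let $\nu$ be a symmetric log-concave probability measure with a density, and let its covariance $\Gamma$ have eigenvalues $a_i$.
\begin{itemize}
\item[(a)] For all $B\succeq0$, $\ \int e^{-q_B}d\nu\ge1/\det(I+2\Gamma B)$.
\item[(b)] There is a universal $C_2$ such that, if $\nu\le e^{h}\omega$ and $L\ge C_2^2$, then
\[
\sum_{i:\,a_i>L}\log(a_i/L)\le2C_2h/\sqrt L .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) By a linear change of variables we may assume that $\Gamma=I$. As in Anderson's inequality \cite{An}, the function $y\mapsto\int e^{-q_B(x-y)}d\nu(x)$ is even and log-concave. So its value at $0$ is at least its mean under the standard Gaussian. That mean equals
\[
\det(I+2B)^{-1/2}\int e^{-\ip{B(I+2B)^{-1}x}{x}}d\nu(x)\ge\det(I+2B)^{-1/2}e^{-\tr B(I+2B)^{-1}},
\]
by Jensen's inequality. Now apply $y/(1+2y)\le\frac12\log(1+2y)$ to the eigenvalues of $B$.

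(b) Let $E$ be the span of the eigenvectors with $a_i>L$, and assume that $m=\dim E\ge1$. Let $f$ and $g$ be the marginal densities of $\omega$ and $\nu$ on $E$, so that $g\le e^hf$. The function $U=\log(f(0)/f)$ is convex and non-negative, and $U(0)=0$. Hence
\[
\int e^{U/2}f=f(0)\int e^{-U(x)/2}dx\le f(0)\int e^{-U(x/2)}dx=2^m .
\]
With $r=2h+4m$, it follows that $\int_{\{U>r\}}g\le e^h2^me^{-r/2}\le1/2$. By convexity of $U$,
\[
\operatorname{Vol}\{U\le r\}\le(r/m)^m\operatorname{Vol}\{U\le m\}\le(er/m)^m/f(0).
\]
Also $f(0)=\sup f\ge(2\pi e)^{-m/2}$, because the Gaussian has the largest entropy among isotropic densities. Thus (S), applied to $g$, gives
\[
\tfrac12\le\sup g\cdot\operatorname{Vol}\{U\le r\}\le C^m(1+h/m)^m\prod_{a_i>L}a_i^{-1/2}.
\]
So, for a universal $C_2$, the sum in (b) is at most $2m\log\big(C_2(1+h/m)/\sqrt L\big)$. Now use $\log y\le y-1$ and $C_2\le\sqrt L$.
\end{proof}

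Let $H\ge0$ be even and convex with $h(H)<\infty$, and let $\Gamma$ be the covariance of $\omega_H\le e^{h(H)}\omega$. Let $\Gamma_+\succeq\Gamma$ be obtained by raising all eigenvalues below $L/2$ to $L/2$. Then, for $B\succeq0$,
\[
\det(I+2\Gamma B)\le\det(I+2\Gamma_+B)=\det\Gamma_+\,\det(\Gamma_+^{-1}+2B)\le\det(2\Gamma_+/L)\det(I+LB).
\]
By Lemma \ref{lem:cov}(a), $h(H+q_B)-h(H)$ is at most the logarithm of the left side. On the right side, apply Lemma \ref{lem:cov}(b) with $L/2$ in place of $L$, and use $\log\det(I+LB)\le L\tr B$. We conclude that there is a universal $L_0\ge1$ such that, for all $L\ge L_0$,
\begin{equation}\label{eq:corr}
h(H+q_B)\le(1+\eta)h(H)+L\tr B,\qquad\eta=\sqrt{L_0/L}\le1 .
\end{equation}

\subsection*{Tilting under a covariance constraint}

Fix $L\ge L_0$ and define
\[
V(H)=\sup_{B\succeq0}\big\{h(H+q_B)-L\tr B\big\}.
\]
For even convex $H\ge0$, the choice $B=0$ and (\ref{eq:corr}) give
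\begin{equation}\label{eq:sandwich}
h(H)\le V(H)\le(1+\eta)h(H).
\end{equation}
In particular $V(0)=0$, and for $H=0$ the supremum is attained at $B=0$.

\begin{lemma}\label{lem:V}
Let $H,G:\R^d\to[0,\infty)$ be even and convex, with at most quadratic growth. The supremum defining $V(H)$ is attained. If $B_0$ is a maximizer, then $\nu=\omega_{H+q_{B_0}}$ has covariance at most $LI$, and
\begin{equation}\label{eq:Vup}
V(H+sG)\le V(H)+s\int G\,d\nu\qquad(s\ge0).
\end{equation}
If, in addition, $G$ has variance at most $v$ under every symmetric log-concave measure with a density and with covariance at most $LI$, then
\begin{equation}\label{eq:Vlow}
V(H+sG)\ge V(H)+s\int G\,d\nu-vs^2/2\qquad(s\ge0).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi(s,B)=h(H+sG+q_B)-L\tr B$ for $s\ge0$ and $B\succeq0$. This function is jointly concave by H\"older's inequality. It is smooth up to the boundary, since $\omega$ has all moments. By Lemma \ref{lem:cov}(a), $h(H+sG+q_B)$ grows at most logarithmically in $\tr B$. So $\Phi(s,\cdot)$ attains its maximum.

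Let $\Gamma$ be the covariance of $\nu$. At $(0,B_0)$ we have $\partial_s\Phi=\int G\,d\nu$ and $\nabla_B\Phi=\Gamma-LI$. Optimality of $B_0$ gives
\[
\tr\big((\Gamma-LI)(B-B_0)\big)\le0\qquad\mbox{for all }B\succeq0 .
\]
Taking $B=B_0+yy^T$ shows that $\Gamma\preceq LI$. Bounding $\Phi$ by its tangent plane at $(0,B_0)$ gives (\ref{eq:Vup}).

Now let $\phi(s)=V(H+sG)=\max_B\Phi(s,B)$. This function is concave and non-decreasing, and by (\ref{eq:Vup}) it is continuous at $0$. Fix $s_0>0$ and a maximizer $B_1$ of $\Phi(s_0,\cdot)$. Then $\phi\ge\Phi(\cdot,B_1)$, with equality at $s_0$. The second derivative of $\Phi(\cdot,B_1)$ at $s_0$ is minus the variance of $G$ under $\omega_{H+s_0G+q_{B_1}}$. By the first part of the lemma, that measure has covariance at most $LI$. So this second derivative is at least $-v$.

Thus, for $v'>v$, the continuous function $\phi(s)+v's^2/2$ is touched from below, at every $s_0>0$, by a smooth function with positive second derivative at $s_0$. After subtracting any affine function it can have no interior local maximum, so it is convex. Its right derivative at $0$ is at least $\partial_s\Phi(0,B_0)=\int G\,d\nu$. Letting $v'\downarrow v$ gives (\ref{eq:Vlow}).
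\end{proof}

\subsection*{Proof of Proposition \ref{prop:key}}

Take $L=L_0$. We may assume that $B\neq0$ and, by scaling, that $\tr B=m$. Apply (\ref{eq:corr}) with $H=0$ on $K$ and $H=\infty$ elsewhere. This gives $\int_Ke^{-q_B}d\omega\ge e^{-(L+2)m}$. Hence the closed, symmetric, convex set $K'=K\cap\{q_B\le(L+3)m\}$ satisfies
\[
\omega(K')\ge e^{-(L+2)m}-e^{-(L+3)m}\ge e^{-(L+3)m}.
\]
Let $\pi$ be the nearest point map onto $K'$, and put $G(x)=|x-\pi(x)|$. This function is even, convex and $1$-Lipschitz. By (K), we may apply (\ref{eq:Vlow}) with $H=0$, $\nu=\omega$ and $v=C_0L$. Since $G$ vanishes on $K'$, (\ref{eq:sandwich}) then gives
\[
s\,\E G(Z)-C_0Ls^2/2\le V(sG)\le2h(sG)\le2(L+3)m .
\]
Taking $s=\sqrt m$ yields $\E G(Z)\le C\sqrt m$. As $\Var G(Z)\le C_0$, we get $\E|\Xi|^2\le Cm$. Finally,
\[
\E q_B(\Xi)\le2\E q_B(Z)+2\E q_B(\pi(Z))\le(2L+8)\tr B .
\]
\qed

\subsection*{Proof of inequality (\ref{eq:fractional})}

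Let $0<p<1$ and $\rho=\rho_k$. For a parameter $0<\epsilon\le1$, set
\[
T=\epsilon^{-2/p},\qquad L=L_0\epsilon^{-2},\qquad t=k/\epsilon ,
\]
so that $\eta=\epsilon$. Let $\Pi$ be the multiple of the measure $y^{-1-p/2}dy$ on $(0,\infty)$ for which $|x|^p=\int(1-e^{-yx^2})\,d\Pi(y)$. Define
\[
\varphi(x)=\int_0^T(1-e^{-yx^2})\,d\Pi(y),\qquad\kappa=\int_0^Ty\,d\Pi(y)\le C_pT,\qquad F_T(x)=\sum_jw_j\varphi(\ip{u_j}{x}).
\]
Then $0\le F-F_T\le C_p\epsilon$ and $|\varphi''|\le2\kappa$. We bound $h(tF_T)$ from below in three steps.

{\em Step 1: a convex substitute.} The function $\varphi(x)+\kappa x^2$ is even and convex, and its derivative is at most $4\kappa|x|$ in absolute value. So (\ref{eq:tail}) applies to $\Psi=F_T+\kappa q_M$ with $\ell=4\kappa$. We have $\E\Psi(Z)=\E F_T(Z)+\kappa\le2\kappa$. Take $m=\lceil t\,\E\Psi(Z)\rceil$, so that $\rho_m\le C_pT\rho/\epsilon$. As $\Psi\ge0$,
\[
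\E e^{-t\Psi(Z)}\le e^{-m}+e^{-t\E\Psi(Z)+Ct\kappa\sqrt{\rho_m}}.
\]
Therefore
\begin{equation}\label{eq:step1}
h(t\Psi)\ge t\,\E F_T(Z)+t\kappa-Ct\kappa\sqrt{\rho_m}-\log2 .
\end{equation}

{\em Step 2: the cost of the added term.} We claim that, if $B\succeq0$ and $\tr B\le N$, then for all $s\ge0$,
\begin{equation}\label{eq:step2}
h(q_B+sq_M)\le(1+\epsilon)h(q_B)+s(1+\delta),\qquad\delta=L\rho+\sqrt{8C_0L^3N\rho/k}.
\end{equation}
Let $\nu$ be the measure given by Lemma \ref{lem:V} for $H=q_B$. By (\ref{eq:sandwich}) and (\ref{eq:Vup}), it suffices to show that $\int q_M\,d\nu\le1+\delta$.

Write $M=M_1+M_2$, where $M_1$ keeps the first $k$ diagonal entries. Then $\int q_{M_1}d\nu\le L\rho$. For $G=q_{M_2}$ we have $\tr(M_2^2)\le\lambda_{k+1}\le\rho/k$, so (K) allows $v=4C_0L^2\rho/k$ in (\ref{eq:Vlow}). The definition of $V$ gives $V(q_B+rG)\le V(rG)+L\tr B$ for $r>0$. Moreover, (\ref{eq:Vup}) with $H=0$ gives $V(rG)\le r$. Since $V(q_B)\ge0$,
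\[
r\int G\,d\nu-vr^2/2\le V(q_B+rG)\le r+LN .
\]
Optimizing over $r$ gives $\int G\,d\nu\le1+\sqrt{2LNv}$, which proves (\ref{eq:step2}).

{\em Step 3: averaging.} Independently for each $j$, let $U_j$ be the sum of the points of a Poisson process on $(0,T]$ with intensity $tw_j\Pi$. Put $B=\sum_jU_ju_ju_j^T$, and write $\E_B$ for expectation over $B$. By Campbell's formula,
\[
e^{-tF_T(x)}=\E_Be^{-q_B(x)},\qquad\E_Be^{\tr B/T}\le e^{2t\kappa/T}\le e^{C_pt}.
\]
Also $h(tF_T)\le t\,\E F(Z)\le C_pt$, by Jensen's inequality. So, for $N=C_p'Tt$ with $C_p'$ large enough, the event $\Omega=\{\tr B\le N\}$ fails with probability at most $\frac12e^{-h(tF_T)}$. It follows that
\[
\E_B\big[1_\Omega e^{-h(q_B)}\big]\ge\tfrac12e^{-h(tF_T)}.
\]
Now use (\ref{eq:step2}) with $s=t\kappa$, followed by Jensen's inequality:
\[
e^{-h(t\Psi)}=\E_Be^{-h(q_B+t\kappa q_M)}\ge e^{-t\kappa(1+\delta)}\,\E_B\big[1_\Omega e^{-(1+\epsilon)h(q_B)}\big]\ge e^{-t\kappa(1+\delta)}\big(\tfrac12e^{-h(tF_T)}\big)^{1+\epsilon}.
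\]
Compare this with (\ref{eq:step1}). The terms $t\kappa$ cancel, and $\epsilon\,h(tF_T)\le C_p\epsilon t$. We obtain
\[
h(tF_T)\ge t\,\E F_T(Z)-C_p\epsilon t-t\kappa\big(\delta+C\sqrt{\rho_m}\big)-3\log2 .
\]

Finally, Jensen's inequality gives
\[
\E\min_iF(Z_i)\ge-t^{-1}\log\big(n\,\E e^{-tF(Z)}\big)\ge t^{-1}\big(h(tF_T)-\log n\big).
\]
Our choices give $(\log n+3\log2)/t\le C\epsilon$, and $\delta+\sqrt{\rho_m}\le C_pT^{1/2}\epsilon^{-7/2}\sqrt\rho$. Hence
\[
\gap=2^{p/2}\big(\E F(Z)-\E\min_iF(Z_i)\big)\le C_p\big(\epsilon+\epsilon^{-3/p-7/2}\sqrt\rho\big).
\]
Taking $\epsilon=\rho^{p/(9p+6)}$ proves (\ref{eq:fractional}). \qed

\begin{thebibliography}{99}

\bibitem{AHK} C. Aggarwal, A. Hinneburg, D. Keim, On the surprising behavior of distance metrics in high dimensional space, Proc. ICDT, 2001.

\bibitem{An} T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, Proc. Amer. Math. Soc. 6 (1955).

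\bibitem{BGRS} K. Beyer, J. Goldstein, R. Ramakrishnan, U. Shaft, When is ``nearest neighbor'' meaningful?, Proc. ICDT, 1999.

\bibitem{BM} G. Biau, D. Mason, High-dimensional $p$-norms, arXiv:1311.0587.

\bibitem{BKL} P. Bizeul, B. Klartag, J. Lehec, Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture, arXiv:2610.05474.

\bibitem{Br} S. Brazitikos, A deterministic proof of the slicing theorem, arXiv:2608.14342.

\bibitem{BGVV} S. Brazitikos, A. Giannopoulos, P. Valettas, B.-H. Vritsiou, Geometry of Isotropic Convex Bodies, American Mathematical Society, 2014.

\bibitem{BrM} S. Brazitikos, E. Milman, Thin-shell implies small-ball deviation via Gaussian tilts, arXiv:2608.20816.

\bibitem{DK} R. Durrant, A. Kab\'an, When is `nearest neighbour' meaningful: a converse theorem and implications, J. Complexity 25 (2009).

\bibitem{FWV} D. Fran\c{c}ois, V. Wertz, M. Verleysen, The concentration of fractional distances, IEEE Trans. Knowl. Data Eng. 19 (2007).

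\bibitem{G} C. Giannella, New instability results for high dimensional nearest neighbor search, arXiv:0906.0684.

\bibitem{HKC} J. He, S. Kumar, S.-F. Chang, On the difficulty of nearest neighbor search, arXiv:1206.6411.

\bibitem{HC} C.-M. Hsu, M.-S. Chen, On the design and applicability of distance functions in high-dimensional data space, IEEE Trans. Knowl. Data Eng. 21 (2009).

\bibitem{KL} B. Klartag, J. Lehec, Affirmative resolution of Bourgain's slicing problem using Guan's bound, Geom. Funct. Anal. 35 (2025).

\bibitem{LV} L. Lov\'asz, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms 30 (2007).

\bibitem{Mc} R. McCann, A convexity principle for interacting gases, Adv. Math. 128 (1997).

\bibitem{MAG} E. Mirkes, J. Allohibi, A. Gorban, Fractional norms and quasinorms do not help to overcome the curse of dimensionality, arXiv:2004.14230.

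\bibitem{PV} G. Paouris, P. Valettas, A Gaussian small deviation inequality for convex functions, Ann. Probab. 46 (2018).

\bibitem{P} V. Pestov, On the geometry of similarity search: dimensionality curse and concentration of measure, Inform. Process. Lett. 73 (2000).

\bibitem{SR} G. Sz\'ekely, M. Rizzo, Energy statistics: a class of statistics based on distances, J. Statist. Plann. Inference 143 (2013).

\bibitem{T} M. Talagrand, Transportation cost for Gaussian and other product measures, Geom. Funct. Anal. 6 (1996).

\bibitem{TGMG} I. Tyukin, B. Grechuk, E. Mirkes, A. Gorban, When fractional quasi $p$-norms concentrate, arXiv:2505.19635.

\end{thebibliography}

\end{document}
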